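# Tensor methods with prior information in unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a convex function whose $p$th derivative, $p\ge2$, is Lipschitz continuous in the Euclidean norm with a known constant $L$. Given only a bound $R$ on the distance to a solution, the best dimension-free rate of tensor methods is $O(LR^{p+1}k^{-(3p+1)/2})$. We construct a method which attains this rate and improves on it when the solution is better localized. If a solution lies within a known distance $\rho$ of a known convex compact set of Gaussian width $w$, and the number of steps $k$ is fixed in advance, then $R$ can be replaced by $\rho+w/\sqrt k$. If a solution lies in a known convex compact set which is invariant under sign changes of the coordinates, the method is optimal among deterministic methods up to one logarithmic factor, which does not involve the dimension. For $\ell_q$-balls, $1\le q\le2$, with weights $i^\alpha$, $\alpha\ge0$, its rate is $O(k^{-p-(p+1)(\alpha+1/q)})$. This is the exact order for deterministic methods in dimension at least $3k$. All bounds count oracle calls. Each iteration minimizes a convex regularized Taylor polynomial and finds an approximate centroid and quantile for an explicit log-concave measure.

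**Keywords** Tensor methods · Convex optimization · Log-concave measures · Oracle complexity · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

**Motivation** Consider the problem

$$f_*=\min_{x\in\mathbb R^n}f(x), \tag{1.1}$$

where $f$ is convex and its $p$th derivative is $L$-Lipschitz. Nesterov [23] proved that the Taylor polynomial of such a function becomes convex after a suitable regularization. Combining this with an acceleration close to that of Baes [3], he obtained a method with convex subproblems and the rate $O(LR^{p+1}/k^{p+1})$, where $R$ is the initial distance to a solution $x_*$ [23, Theorem 3]. The technique of Monteiro and Svaiter [22] later gave

$$f(x_k)-f_*\le O\left(\frac{LR^{p+1}}{k^{(3p+1)/2}}\right), \tag{1.2}$$

first with an auxiliary search [12] and then without it [7,15]. If the dimension is large and only $R$ is known, (1.2) cannot be improved [2,23], even by randomization [11].

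Often we know more about the solution. For example, it may have a small $\ell_1$-norm, or its coefficients in some basis may decay. We therefore keep the function class and the oracle, and ask for the best rate when $x_*$ belongs to a given convex set $Q$.

For first-order methods and $\ell_q$-balls, this question was raised by Guzmán [14]. It was recently answered up to logarithmic factors [6,17,19], with the ball as the feasible set. The result closest to ours is that of Loginov et al. [17, Proposition E.4], who also treat high-order oracles. For $p=2$ and the $\ell_1$-ball, they obtain the rate $\tilde O(LR^3/k^5)$, using models that need not be convex. The non-Euclidean tensor methods of [8] measure smoothness and distance in the same norm, and for $\ell_q$-norms with $q\le2$ their exponent is that of (1.2). For first-order methods, the transition from acceleration to cutting planes in moderate dimension is studied in [27].

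**Contents** Our main result, Theorem 1, bounds the rate of a tensor method in which a log-concave probability density takes the place of the prox-function. The method needs the constant $L$ and a scale parameter, which is tuned to the number of steps or to the accuracy. We prepare the tools in Sect. 2 and prove the theorem in Sect. 3.

As a first consequence, let $Q$ be any known convex compact set, and let $\rho\ge\operatorname{dist}(x_*,Q)$ be known. Then

$$f(x_k)-f_*\le \frac{C^{p+1}L}{k^{(3p+1)/2}}\left(\rho+\frac{w(Q)}{\sqrt k}\right)^{p+1}, \tag{1.3}$$

where $w(Q)$ is the Gaussian width and $C$ is an absolute constant. The bound (1.2) is the case in which $Q$ is a single point.

In Sect. 4 we prove a lower bound for deterministic methods. Together with Theorem 1, it determines the oracle complexity of (1.1) for *every* sign-invariant convex compact set $Q\ni x_*$, in all dimensions and for all accuracies, up to one logarithmic factor. In the following cases the two bounds agree up to constants depending only on $p$ and $\alpha$.

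| Known information | Optimal error after $k$ calls, divided by $LR^{p+1}$ | Range |
|---|---|---|
| $\sum_i(i^\alpha\lvert x_*^{(i)}\rvert)^q\le R^q$, $1\le q\le2$, $\alpha\ge0$ | $k^{-p-(p+1)(\alpha+1/q)}$ | $2\le k\le n/3$ |
| $x_*\in\mathbb R^{m\times m}$ has nuclear norm at most $R$ | $m^{(p+1)/2}\,k^{-(2p+1)}$ | $m\le k\le m^2/3$ |

For third-order methods, [23] gives $k^{-4}$ and (1.2) gives $k^{-5}$. We get $k^{-7}$ for the $\ell_1$-ball and $k^{-9}$ for the ellipsoid with semiaxes $R/i$.

In Sect. 5 we reduce the additional work of an iteration to sampling. Section 6 lists limitations and open questions.

Several ingredients are borrowed. The tensor step is that of [23]. Cutting through a centroid goes back to Levin and Newman [16,24], and its implementation by sampling to [5]. Centroids of log-concave priors were used in learning theory in [13]. The separation of the geometry from the smoothness analysis is also present in [17,19]. What we add is the estimating function (3.2), its comparison with the prior, and the choice of priors and hard functions that match each other.

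**Notations and generalities** We write $\|\cdot\|$ for the standard Euclidean norm and $x^{(i)}$ for the coordinates of $x\in\mathbb R^n$. For an integer $p\ge2$ and $L>0$, the class $\mathcal F_p(L)$ consists of convex, $p$ times differentiable functions on $\mathbb R^n$ such that

$$|D^pf(x)[h]^p-D^pf(y)[h]^p|\le L\|x-y\|\,\|h\|^p,\qquad x,y,h\in\mathbb R^n .$$

An oracle call returns the value and the first $p$ derivatives at one point. The Taylor polynomial $\Phi_y$ of degree $p$ at $y$ satisfies [23, (1.6)]

$$\|\nabla f(x)-\nabla\Phi_y(x)\|\le \tfrac L{p!}\|x-y\|^p. \tag{1.4}$$

We use three facts from convex geometry.

* **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [25].
* **(F2)** Under a log-concave probability density, every closed half-space containing the centroid has measure at least $1/e$. A log-concave density on $\mathbb R$ with variance one is bounded by one [18, Sect. 5].
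* **(F3)** For a nonempty convex compact set $Q$, let $w(Q)=\mathbf E\max_{z\in Q}\langle\xi,z\rangle$, where $\xi$ is a standard Gaussian vector. Then [21,26]

$$W(Q)\overset{\rm def}=(2\pi)^{-n/2}\int e^{-\operatorname{dist}^2(x,Q)/2}\,dx\le e^{w(Q)}.$$

## 2 Tensor steps and log-concave priors

For $f\in\mathcal F_p(L)$, let $T(y)$ be a minimizer of the coercive function

$$\Omega_y(x)=\Phi_y(x)+\tfrac{pL}{(p+1)!}\|x-y\|^{p+1}.$$

This function is convex by [23, Theorem 1]. We need only one property of the step, a variant of [23, Corollary 1].

**Lemma 1** *Let $T=T(y)$ and $g=\nabla f(T)$. Then for all $\tau\ge0$,*

$$\tau\|g\|+\langle g,T-y\rangle\le \tfrac{4L}{p!}\tau^{p+1}. \tag{2.1}$$

*Proof* Put $r=\|T-y\|$. Since $\nabla\Omega_y(T)=0$, we have

$$g=\nabla f(T)-\nabla\Phi_y(T)-\tfrac{pL}{p!}r^{p-1}(T-y). \tag{2.2}$$

By (1.4), $\|g\|\le\frac{(p+1)L}{p!}r^p$ and $\langle g,T-y\rangle\le-\frac{(p-1)L}{p!}r^{p+1}$. The function $(p+1)\tau r^p-(p-1)r^{p+1}$ is maximal at $r=\frac{p\tau}{p-1}$, where it equals $(\frac p{p-1})^p\tau^{p+1}\le4\tau^{p+1}$. □

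We now describe the object that carries the information about the solution.

**Definition 1** A *prior* is a pair of convex functions $V,U:\mathbb R^n\to\mathbb R$ such that $e^{-V}$ and $e^{-U}$ are probability densities, $U$ is even, and

$$\int\langle g,u\rangle^2e^{-U(u)}du\le\|g\|^2,\qquad g\in\mathbb R^n .$$

Its *cost* at a point $z$ is

$$d(z)=\sup_{u\in\mathbb R^n}\left\{\tfrac12V(z+u)+\tfrac12V(z-u)-U(u)\right\}.$$

Only $V$ is used by the method. If both densities are standard Gaussian, then $d(z)=\frac12\|z\|^2$. In general, $V$ need not be strongly convex, and so $d$ may grow much more slowly.

**Lemma 2** *Let $g_1,\dots,g_k$ be nonzero vectors, and let*

$$S=\{u:\ |\langle g_i,u\rangle|\le15\|g_i\|,\ i=1,\dots,k\}.$$

*Then for every prior and every $z$,*

$$\int_{z+S}e^{-V(x)}dx\ge \exp\left(-d(z)-\tfrac k{24}\right). \tag{2.3}$$

*Proof* By the symmetry of $S$ and the inequality between the arithmetic and geometric means,

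$$\int_{z+S}e^{-V}=\int_S\tfrac12\left(e^{-V(z+u)}+e^{-V(z-u)}\right)du\ge e^{-d(z)}\int_Se^{-U}.$$

We may assume that $\|g_i\|=1$. Let $\xi$ have density $e^{-U}$. For $t\in\mathbb R^k$, put

$$P(t)=\mathbf P\left(|\langle g_i,\xi\rangle-t^{(i)}|\le15,\ i=1,\dots,k\right).$$

We must show that $P(0)\ge e^{-k/24}$. The function $P$ is even, and it is log-concave by (F1). Hence $P(t)\le P(0)$, which is a case of Anderson's inequality [1].

Let $Y_i$ be the integer nearest to $\langle g_i,\xi\rangle/30$, with ties rounded towards zero. Then $|Y_i|\le(\langle g_i,\xi\rangle/15)^2$, so $\mathbf E|Y_i|\le\frac1{225}$. For $Y=(Y_1,\dots,Y_k)$ and $y\in\mathbb Z^k$, we have $\mathbf P(Y=y)\le P(30y)\le P(0)$. Thus the Shannon entropy $H(Y)$ is at least $-\ln P(0)$.

On the other hand, comparison with the distribution $\nu(j)=\frac{1-e^{-5}}{1+e^{-5}}e^{-5|j|}$ on $\mathbb Z$ gives

$$H(Y)\le\sum_{i=1}^k\mathbf E[-\ln\nu(Y_i)]\le k\left(\ln\tfrac{1+e^{-5}}{1-e^{-5}}+\tfrac5{225}\right)\le\tfrac k{24}.\qquad\square$$

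We shall use two families of priors. Denote $\chi(t)=\min\{|t|,t^2\}$.

**Lemma 3** (a) *For every nonempty convex compact set $Q$, there is a prior with*

$$d(z)\le\tfrac12\operatorname{dist}^2(z,Q)+w(Q). \tag{2.4}$$

(b) *For all numbers $b_1,\dots,b_n\ge1$, there is a prior with*

$$d(z)\le\sum_{i=1}^n\left[\ln b_i+2\chi(z^{(i)}/b_i)\right]. \tag{2.5}$$

*Proof* (a) Take

$$U(u)=\tfrac12\|u\|^2+\tfrac n2\ln2\pi,\qquad V(x)=\tfrac12\operatorname{dist}^2(x,Q)+\tfrac n2\ln 2\pi+\ln W(Q).$$

The function $V$ is convex and its gradient is 1-Lipschitz. Hence $\frac12V(z+u)+\frac12V(z-u)\le V(z)+\frac12\|u\|^2$, and (2.4) follows from (F3).

(b) Let $\varphi(t)=\ln(2\cosh^2t)$. Then $e^{-\varphi}$ is a logistic density with variance $\pi^2/12<1$. Take

$$U(u)=\sum_i\varphi(u^{(i)}),\qquad V(x)=\sum_i\left[\varphi(x^{(i)}/b_i)+\ln b_i\right].$$

Since $\varphi$ is even, $|\varphi'|\le2$ and $0\le\varphi''\le2$, we have

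$$\tfrac12\varphi(a+c)+\tfrac12\varphi(a-c)=\tfrac12\varphi(c+a)+\tfrac12\varphi(c-a)\le\varphi(c)+2\chi(a).$$

Apply this with $a=z^{(i)}/b_i$ and $c=u^{(i)}/b_i$, and note that $\varphi(u^{(i)}/b_i)\le\varphi(u^{(i)})$. □

## 3 Accelerated tensor method with a prior

Fix a prior and a scale $\sigma>0$, and put

$$\delta=\tfrac{4L}{p!}(15\sigma)^{p+1},\qquad A=2(300p)^p\delta. \tag{3.1}$$

Suppose that we have computed $T_i=T(y_i)$ and $g_i=\nabla f(T_i)$ for $0\le i<k$. We assume that all $g_i$ are nonzero, since otherwise the problem is solved. For $k\ge1$, we keep the following objects.

* The point $x_k$ with the smallest value of $f$ among $T_0,\dots,T_{k-1}$.
* The concave gap function

$$u_k(x)=f(x_k)-\max_{i<k}\ell_i(x),\qquad \ell_i(x)=f(T_i)+\langle g_i,x-T_i\rangle-15\sigma\|g_i\|.$$

* The estimating function

$$\psi_k(x)=V(x/\sigma)+n\ln\sigma+h_k(x),\qquad h_k(x)=\begin{cases}(A/u_k(x))^{1/p},&u_k(x)>0,\\+\infty,&u_k(x)\le0.\end{cases} \tag{3.2}$$

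For $k=0$, we use the same formula for $\psi_0$ with $h_0\equiv0$.

The functions $h_k$ are convex, and $h_{k+1}\ge h_k$. For $k\ge1$ we have $u_k(x_k)>0$, so $h_k$ is finite on a nonempty open set. Therefore we can define a soft minimum of $\psi_k$ and a log-concave probability measure:

$$\psi_k^*=-\ln\int e^{-\psi_k(x)}dx,\qquad \pi_k(dx)=e^{\psi_k^*-\psi_k(x)}dx .$$

The rate of convergence will follow from two relations:

$$\begin{aligned}\mathcal R_k^1:&\quad\psi_k^*\ge\tfrac k8,\\ \mathcal R_k^2:&\quad\psi_k^*\le d(z/\sigma)+\tfrac k{24}+\left(\tfrac A{f(x_k)-f(z)}\right)^{1/p}\quad\text{whenever } f(z)<f(x_k).\end{aligned}$$

Relation $\mathcal R_k^2$ holds for all $k\ge1$, however the points $y_i$ are chosen. Indeed, let $S$ be the set of Lemma 2 for $g_0,\dots,g_{k-1}$. For $x\in z+\sigma S$, convexity gives

$$\ell_i(x)\le f(T_i)+\langle g_i,z-T_i\rangle\le f(z).$$

Hence $u_k(x)\ge f(x_k)-f(z)$ on this set. Restricting the integral of $e^{-\psi_k}$ to it and applying (2.3) at $z/\sigma$, we get $\mathcal R_k^2$.

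Since $\psi_0^*=0$, relation $\mathcal R_k^1$ will hold if every step increases $\psi_k^*$ by at least $\frac18$. Choose a point $v_k$ and a number $s_k\ge0$ such that

$$\pi_k\{x:\langle g,x-v_k\rangle\ge0\}\ge\tfrac13\quad\text{for all }g\in\mathbb R^n, \tag{3.3}$$

$$\pi_k\{h_k<s_k\}\le\tfrac1{10},\qquad \pi_k\{h_k\le s_k\}\ge\tfrac1{20}. \tag{3.4}$$

By (F2), the centroid of $\pi_k$ satisfies (3.3). The $\frac1{15}$-quantile of $h_k$ satisfies (3.4). The next lemma shows that $s_k$ also controls the large values of $h_k$. This allows us to choose the step without knowing $f_*$.

**Lemma 4** *Under condition (3.4), we have $\pi_k\{h_k>100(s_k+2)\}\le\frac1{30}$.*

*Proof* Let $X$ have distribution $\pi_k$, and let $\eta$ be an independent exponential variable with mean one. The density of the pair $(X,h_k(X)+\eta)$ is proportional to $e^{-V(x/\sigma)-t}$ on the convex set $\{(x,t):t\ge h_k(x)\}$, and it vanishes elsewhere. By (F1), the function

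$$G(t)=\mathbf P(h_k(X)+\eta>t)$$

is log-concave. Moreover, $G(0)=1$ and

$$G(s_k+2)\le1-\tfrac1{20}(1-e^{-2})\le e^{-1/25}.$$

Consequently, $G(100(s_k+2))\le G(s_k+2)^{100}\le e^{-4}<\frac1{30}$. It remains to use $\eta\ge0$. □

Now define

$$\theta_k=\frac{2p}{\max\{s_k,2p\}},\qquad y_k=(1-\theta_k)x_k+\theta_kv_k,\qquad T_k=T(y_k). \tag{3.5}$$

Condition (3.4) forces $s_0=0$, so $\theta_0=1$ and $y_0=v_0$. Whenever $\theta_k=1$, the terms with factor $1-\theta_k$ are omitted.

**Lemma 5** *Let $\langle g_k,x-v_k\rangle\ge0$ and $s_k\le h_k(x)\le100(s_k+2)$. Then $h_{k+1}(x)\ge h_k(x)+1$.*

*Proof* Write $\theta=\theta_k$. By the convexity of $f$ and the first assumption,

$$\begin{aligned}\langle g_k,T_k-y_k\rangle&=(1-\theta)\langle g_k,T_k-x_k\rangle+\theta\langle g_k,T_k-v_k\rangle\\&\ge(1-\theta)(f(T_k)-f(x_k))+\theta\langle g_k,T_k-x\rangle\\&=f(T_k)-(1-\theta)f(x_k)-\theta\ell_k(x)-15\sigma\theta\|g_k\|.\end{aligned}$$

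Lemma 1 with $\tau=15\sigma\theta$ gives

$$f(T_k)\le(1-\theta)f(x_k)+\theta\ell_k(x)+\delta\theta^{p+1}.$$

Since $f(x_{k+1})\le f(T_k)$ and $\max_{i\le k}\ell_i\ge(1-\theta)\max_{i<k}\ell_i+\theta\ell_k$, we obtain

$$u_{k+1}(x)\le(1-\theta)u_k(x)+\delta\theta^{p+1}. \tag{3.6}$$

Put $h=h_k(x)$. If $s_k<2p$, then $\theta=1$ and $h\le100(2p+2)\le300p$. By (3.6),

$$h_{k+1}(x)\ge(A/\delta)^{1/p}=2^{1/p}\cdot300p\ge300p+1\ge h+1 .$$

If $s_k\ge2p$, then $\theta=2p/s_k$ and $s_k\ge4$, so that $2p\le\theta h\le300p$. Using (3.6) and (3.1), we get

$$u_{k+1}(x)\le\frac A{h^p}\left(1-\theta+\theta\,\frac{\delta(\theta h)^p}A\right)\le\frac A{h^p}\left(1-\frac\theta2\right)\le\frac A{h^p}\left(1-\frac ph\right)\le\frac A{(h+1)^p}.\qquad\square$$

By (3.3), (3.4) and Lemma 4, the assumptions of Lemma 5 hold on a set of $\pi_k$-measure at least $\frac13-\frac1{10}-\frac1{30}=\frac15$. Outside this set we still have $h_{k+1}\ge h_k$. Therefore

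$$e^{\psi_k^*-\psi_{k+1}^*}=\int e^{h_k-h_{k+1}}d\pi_k\le1-\tfrac15\left(1-\tfrac1e\right)\le e^{-1/8}.$$

This establishes $\mathcal R_k^1$ for all iterations of the following scheme.

> **Tensor Method with a Prior** (3.7)
>
> **Initialization:** Choose a prior and $\sigma>0$. Define $A$ by (3.1) and set $h_0\equiv0$.
>
> **Iteration $k\ge0$:**
>
> 1. Find $v_k$ and $s_k$ satisfying (3.3) and (3.4).
> 2. Compute $y_k$ and $T_k$ by (3.5). Stop if $\nabla f(T_k)=0$.
> 3. Let $x_{k+1}$ be the best of $T_0,\dots,T_k$, and form $\psi_{k+1}$ by (3.2).

An iteration calls the oracle twice, at $y_k$ and at $T_k$. With the exact centroid and quantile in Step 1, the method is deterministic. If it stops, we regard the exact solution $T_k$ as all its later iterates.

**Theorem 1** *Let $f\in\mathcal F_p(L)$, and let $\{x_k\}$ be generated by method (3.7). Then for every $z\in\mathbb R^n$ and every integer $k\ge\max\{1,24\,d(z/\sigma)\}$,*

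$$f(x_k)-f(z)\le\frac{L\,(C_0\sigma)^{p+1}}{k^p},\qquad C_0=3\cdot10^5. \tag{3.8}$$

*Proof* We may assume that $\Delta=f(x_k)-f(z)>0$. Relations $\mathcal R_k^1$ and $\mathcal R_k^2$ give

$$(A/\Delta)^{1/p}\ge\tfrac k{12}-d(z/\sigma)\ge\tfrac k{24}.$$

Since $p^p\le e^pp!$, it follows that

$$\Delta\le A(24/k)^p\le8L(15\sigma)^{p+1}(7200e)^pk^{-p}.$$

Finally, $8\le7200e$ and $15\cdot7200e\le C_0$. □

Thus, for a given $k$, we should take the smallest $\sigma$ for which the cost of every possible solution is at most $k/24$.

**Corollary 1** *Let a convex compact set $Q$, a number $\rho\ge0$ and an integer $k\ge1$ be given. There is a choice of the prior and of $\sigma$ such that (1.3) holds with $C=48C_0$ for all $f\in\mathcal F_p(L)$ having a minimizer within distance $\rho$ of $Q$.*

*Proof* Take $\sigma=5\rho/\sqrt k+48w(Q)/k$. (If this number is zero, the solution is known and no iterations are needed.) Apply Lemma 3(a) to the set $Q/\sigma$. Then

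$$d(x_*/\sigma)\le\frac{\rho^2}{2\sigma^2}+\frac{w(Q)}\sigma\le\frac k{50}+\frac k{48}\le\frac k{24},$$

and (1.3) follows from (3.8). □

**Corollary 2** *Let $1\le q\le2$, $\alpha\ge0$, $R>0$ and $k\ge1$ be given. There is a choice of the prior and of $\sigma$ such that*

$$f(x_k)-f_*\le\frac{L(C_0R)^{p+1}}{k^p}\left(\frac{24(\alpha+2)}k\right)^{(p+1)(\alpha+1/q)} \tag{3.9}$$

*for all $f\in\mathcal F_p(L)$ having a minimizer with $\sum_i(i^\alpha|x_*^{(i)}|)^q\le R^q$.*

*Proof* Put $m=\frac k{24(\alpha+2)}$ and $\sigma=Rm^{-\alpha-1/q}$. Use Lemma 3(b) with $b_i=\max\{1,(m/i)^\alpha\}$. Then

$$\sum_i\ln b_i\le\alpha\int_0^m\ln(m/t)\,dt=\alpha m .$$

Since $\chi(t)\le|t|^q$ and $1/b_i\le(i/m)^\alpha$, we also have

$$\sum_i\chi\left(\frac{x_*^{(i)}}{\sigma b_i}\right)\le\frac{R^q}{\sigma^qm^{\alpha q}}=m .$$

Hence $d(x_*/\sigma)\le(\alpha+2)m=k/24$, and Theorem 1 applies. □

**Remark 1** Theorem 1 extends to minimization over a nonempty closed convex set $X$, provided that $f\in\mathcal F_p(L)$ on the whole space. Let $T$ minimize $\Omega_y$ over $X$, and use $g=\nabla f(T)-\nabla\Omega_y(T)$ in place of the gradient. Then (2.2) remains valid, and $f(x)\ge f(T)+\langle g,x-T\rangle$ for all $x\in X$. The proof uses no other property of $g$. So $x_k\in X$, and the conclusion of Theorem 1 holds for $z\in X$.

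## 4 Lower complexity bounds and optimality

In this section, a *method* is any deterministic rule that chooses the next test point from the previous answers of the oracle. Its result is the best test point. We do not assume that the test points lie in $Q$ or in any linear span.

Our hard function is a one-sided version of the chain in [23, Sect. 4]; a similar version appears in [11]. As in [2], its directions are chosen in response to the method. The additional difficulty is to keep the solution inside a prescribed cube. We do this by freezing large coordinates, a device from discrepancy theory [4].

**Theorem 2** *Let $\tau>0$, let $e_1,\dots,e_{3k}$ be orthonormal vectors, and let $Q$ contain the cube $\{\sum_jt_je_j:|t_j|\le\tau\}$. Then for every method there is $f\in\mathcal F_p(L)$ with a minimizer in $Q$ such that the first $k$ test points satisfy*

$$\min_{1\le t\le k}f(x_t)-f_*\ge\frac{L\tau^{p+1}}{8^{p+1}(p+1)!\,k^p}. \tag{4.1}$$

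*Proof* We construct orthonormal vectors $g_1,\dots,g_k$ in the span of $e_1,\dots,e_{3k}$. Denote $\bar g_t=g_1+\dots+g_t$, with $\bar g_0=0$. When the method announces $x_t$, choose a unit vector $g_t$ in this span which is orthogonal to

* the points $x_1,\dots,x_t$,
* the vectors $g_1,\dots,g_{t-1}$,
* all $e_j$ with $|\langle e_j,\bar g_{t-1}\rangle|>1$.

Since $\|\bar g_{t-1}\|^2=t-1$, there are at most $3t-2<3k$ conditions, so the choice is possible. By induction, $|\langle e_j,\bar g_t\rangle|\le2$ for all $j$ and $t$.

Put $a_0(x)\equiv\tau/2$ and $a_i(x)=\langle g_i,x\rangle$ for $i\ge1$. We answer the query $x_t$ using the convex function

$$f_t(x)=c\sum_{i=1}^t\left(a_{i-1}(x)-a_i(x)-\frac\tau{4k}\right)_+^{p+1},\qquad c=\frac L{2^{p+1}(p+1)!}.$$

Let $f=f_k$. For $i>t$ we have $a_{i-1}(x_t)=a_i(x_t)=0$, so the $i$th term vanishes near $x_t$. Hence all the answers agree with $f$.

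Let $M$ be the linear part of the map $x\mapsto(a_{i-1}(x)-a_i(x))_{i=1}^k$. Then $\|M\|\le2$. The $p$th derivative of $s\mapsto s_+^{p+1}$ is $(p+1)!$-Lipschitz. By the Cauchy–Schwarz inequality,

$$|D^pf(x)[h]^p-D^pf(y)[h]^p|\le c\,(p+1)!\,\|M(x-y)\|\,\|Mh\|^p\le L\|x-y\|\,\|h\|^p .$$

Thus $f\in\mathcal F_p(L)$.

The point $x_*=\frac\tau2\bar g_k$ lies in the cube, and $f(x_*)=0=f_*$. At each test point, $a_k(x_t)=0$, so the $k$ expressions in parentheses sum to $\tau/4$. Jensen's inequality gives $f(x_t)\ge ck(\frac\tau{4k})^{p+1}$, which is (4.1). □

This completes the justification of the table in Sect. 1. For $3k\le n$, the weighted $\ell_q$-ball contains a cube in the first $3k$ coordinates with $\tau=R(3k)^{-\alpha-1/q}$. So (4.1) matches (3.9).

For the nuclear-norm ball, let $m\le k\le m^2/3$ and $j=\lceil3k/m\rceil$, so that $j\le\min\{m,4k/m\}$. A matrix supported on $j$ rows, with entries bounded by $\tau$, has nuclear norm at most $\tau j\sqrt m$. Hence Theorem 2 applies with $\tau=R\sqrt m/(4k)$. The expected spectral norm of a standard Gaussian $m\times m$ matrix is at most $2\sqrt m$ [9]. Therefore $w(Q)\le2R\sqrt m$, and Corollary 1 with $\rho=0$ gives an upper bound of the same order.

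We now turn to a whole class of sets. Let $Q\ne\{0\}$ be a nonempty convex compact set that is *sign-invariant*, that is, preserved by changing the sign of any coordinate. Together with a point $z$, such a set contains all $x$ with $|x^{(i)}|\le|z^{(i)}|$ for every $i$. Define

$$D=\max_{z\in Q}\|z\|,\qquad\kappa(\tau)=\max_{z\in Q}\sum_{i=1}^n\min\left\{1,(z^{(i)}/\tau)^2\right\}.$$

Up to the factor $\tau^2$, the last sum is the ideal risk of Donoho and Johnstone [10]. The function $\kappa$ is continuous and nonincreasing, with values in $(0,n]$. Hence for each $\epsilon>0$ there is a unique $\tau_\epsilon>0$ such that

$$K_\epsilon\overset{\rm def}=\kappa(\tau_\epsilon)=\left(L\tau_\epsilon^{p+1}/\epsilon\right)^{1/p}. \tag{4.2}$$

Let $N_Q(\epsilon)$ be the smallest number of oracle calls with which some method guarantees an error of at most $\epsilon$ for all $f\in\mathcal F_p(L)$ having a minimizer in $Q$.

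**Theorem 3** *For every sign-invariant convex compact set $Q\neq\{0\}$ and every $\epsilon>0$,*

$$\max\left\{1,\frac{K_\epsilon}{\gamma_p}\right\}\le N_Q(\epsilon)\le C_1(1+K_\epsilon)\ln\left(2+\frac D{\tau_\epsilon}\right), \tag{4.3}$$

*where $\gamma_p=(8^{p+1}(p+1)!)^{1/p}$ and $C_1$ is an absolute constant. If $Q$ is also invariant under permutations of the coordinates and $K_\epsilon<n$, then the logarithm can be omitted. Both upper bounds are attained by method (3.7).*

*Proof* Write $\tau=\tau_\epsilon$ and $K=K_\epsilon$.

*Lower bound.* Let $z$ attain the maximum in $\kappa(\tau)$. The numbers $\min\{1,(z^{(i)}/\tau)^2\}$ lie in $[0,1]$ and sum to $K$. Group them greedily into disjoint index sets $I_1,\dots,I_m$ with sums in $[1,2)$, leaving a remainder with sum less than one. Then $K<2m+1$.

The restrictions of $z$ to the sets $I_j$ are orthogonal and have norms at least $\tau$. By sign invariance, $Q$ contains the cube with half-side $\tau$ along these $m$ directions.

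Now let $1\le k<K/\gamma_p$. Since $\gamma_p>6$, we have $m\ge3k$. By (4.2), the right-hand side of (4.1) equals $\epsilon\,(K/(\gamma_pk))^p>\epsilon$. Hence $k$ calls are not enough. At least one call is always needed.

*Upper bound.* Put $P=Q/\tau$ and $\bar D=D/\tau$. Then $K\le\bar D^2$, and

$$\sum_i\min\{1,(z^{(i)})^2\}\le K,\qquad z\in P. \tag{4.4}$$

We look for weights $b_i$ that make (2.5) small on $P$. It is enough to consider $z\in P_+=P\cap\mathbb R^n_+$.

Let $\hat z$ maximize $\Lambda(x)=\sum_i\ln\max\{1,x^{(i)}\}$ over $P_+$, and let $I=\{i:\hat z^{(i)}>1\}$. By (4.4), $|I|\le K$. Fix $z\in P_+$, and denote by $\nu(s)$ the number of indices $i\notin I$ with $z^{(i)}\ge s$. For $0<t\le\frac12$,

$$\Lambda(\hat z)\ge\Lambda((1-t)\hat z+tz)\ge\Lambda(\hat z)+|I|\ln(1-t)+\nu(e/t).$$

Hence $\nu(e/t)\le2tK$. Also, $\nu(1)\le K$ by (4.4). Together these give

$$\nu(s)\le2eK/s,\qquad s\ge1 .$$

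Thus at most $K$ coordinates of $z$ outside $I$ are at least one, and the $j$th largest of them does not exceed $2eK/j$. The squares of the coordinates smaller than one sum to at most $K$. Therefore

$$\sum_{i\notin I}\chi(z^{(i)})\le K+2eK(1+\ln(1+K)).$$

Take $b_i=1+\bar D$ for $i\in I$, and $b_i=1$ otherwise. These weights do not depend on $z$. By (2.5), for all $z\in P$,

$$d(z)\le\bar d\overset{\rm def}=K\left[\ln(1+\bar D)+4+4e(1+\ln(1+K))\right]=O\left(K\ln(2+\bar D)\right).$$

Run method (3.7) with $\sigma=\tau$ for $k=\lceil\max\{24\bar d,\ C_0^{3/2}K\}\rceil$ iterations. By (3.8) and (4.2), the error is at most $\epsilon\,C_0^{p+1}(K/k)^p\le\epsilon$. This proves (4.3).

*Permutation-invariant sets.* Let $K<n$ and $z\in P_+$. Put $J=\{i:z^{(i)}\ge1\}$ and $Y=\sum_{i\in J}z^{(i)}$. Suppose that $J\ne\emptyset$, and let $m=\min\{n,\lfloor Y\rfloor\}\ge|J|$.

Average the restriction of $z$ to $J$ over all permutations of an $m$-element index set containing $J$. We get a point of $P$ with $m$ coordinates equal to $Y/m\ge1$. By (4.4), $m\le K<n$, and hence $Y\le K+1$. This bound is trivial when $J=\emptyset$.

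With all $b_i=1$, inequality (2.5) now gives $d(z)\le4K+2$. It remains to repeat the last step of the upper bound with this value of $\bar d$. □

## 5 Approximate centroids: implementation details

Step 2 of method (3.7) is the convex problem of [23]. In particular, for $p=3$ it can be treated by the technique of [23, Sect. 5].

Step 1 makes no oracle calls. Conditions (3.3) and (3.4) leave enough room to replace exact integration by sampling, in the spirit of [5].

**Lemma 6** *Let $X_1,\dots,X_N$ be independent samples from $\pi_k$. Let $v_k$ be their average, and let $s_k$ be the $\lceil3N/40\rceil$th smallest of the numbers $h_k(X_j)$. Then (3.3) and (3.4) hold with probability at least $1-1500n/N$.*

*Proof* Let $\bar v$ and $\Sigma$ be the mean and the covariance of $\pi_k$. The expectation of $\langle\Sigma^{-1}(v_k-\bar v),v_k-\bar v\rangle$ is $n/N$. By Markov's inequality, with probability at least $1-900n/N$,

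$$|\langle g,v_k-\bar v\rangle|\le\tfrac1{30}\langle\Sigma g,g\rangle^{1/2}\quad\text{for all }g.$$

In this event, (F1) and (F2) show that every half-space in (3.3) has measure at least $\frac1e-\frac1{30}>\frac13$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical distribution function of the numbers $h_k(X_j)$ is uniformly within $\frac1{40}$ of the true one, except with probability at most $2e^{-N/800}\le600/N$. This implies (3.4). □

Consequently, with $\lceil1500nk/\beta\rceil$ samples per iteration, the bound (3.8) holds after $k$ iterations with probability at least $1-\beta$. For the priors of Lemma 3(b), one evaluation of $\psi_k$ takes $O(nk)$ operations. Under standard rounding assumptions, log-concave densities given by such evaluations can be sampled approximately in polynomial time by random walks [18]. We do not estimate the total arithmetic cost here.

## 6 Discussion

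We have shown that the convex tensor step of [23] can use prior information about the solution to go beyond the rate (1.2). For sign-invariant sets, the complexity is determined up to a logarithm by the scalar equation (4.2). Its left-hand side describes the geometry of $Q$, and its right-hand side describes the smoothness of $f$. Some information of this kind is necessary: for a Euclidean ball in high dimension, (1.3) reproduces the order of (1.2), and no method can do better.

Our results concern the number of oracle calls. The constant $C_0$ is large, and we have not tried to optimize it. Sampling may also cost much more than a tensor step. A cheap deterministic rule ensuring (3.3) and (3.4) would therefore be useful. It would also be useful to choose $L$ and $\sigma$ adaptively.

Three questions on optimality remain. The first is to close the logarithmic gap in (4.3) for all sign-invariant sets. The second is to extend Theorem 2 to randomized methods. The third concerns general convex sets, for which (1.3) is valid but we do not claim that it is sharp.
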